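# Exact convergence rates with a fixed number of regularization parameters in linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The model function method of Xie and Zou for the Morozov equation was reported to give usable regularization parameters after two or three steps. We ask which convergence rates in the noise level $\delta$ can be kept when only $k$ parameters are tried and the Hölder source exponent $\nu$ is unknown. For the undamped principle, $0<\nu\le\frac12$ and exact data bounded away from zero, the $n$th model function iterate has the exact worst-case rate $\delta^{2\nu/(2\nu+1+(1-2\nu)/n)}$. We then consider all deterministic methods that call the operator as a black box a bounded number of times. A family of power rates, over a bounded range of $\nu$, is attainable with $k$ parameters if and only if no $2^k$ of its members satisfy an explicit system of inequalities. Similar criteria hold for decreasing parameters and for parameters fixed in advance. In particular, the rates of the $n$th iterate require exactly $\lceil \ln 2/\ln(1+1/n)\rceil$ decreasing parameters, and for $n\ge2$ no bounded number of parameters fixed in advance attains them.

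## 1. Introduction

Each trial value of the parameter $\beta$ in Tikhonov regularization leads to a new linear system. The number of trial values is therefore a natural measure of the cost of a parameter choice. One value suffices for the optimal convergence rate if the smoothness of the solution is known. The Morozov principle needs no such knowledge, but it defines $\beta$ by a nonlinear equation.

Ito and Kunisch [4] and Kunisch and Zou [8] proposed solving such equations with model functions. Xie and Zou [16] gave a relaxed two-parameter model whose iterates decrease monotonically. In their two elliptic examples the second or third iterate was good enough at every noise level tested. Later work includes Padé models [5], models for nonsmooth penalties [6] and fast zero-finders of Newton type [11, 15]. For a related equation, Ye [17] combined Newton's method with bisection on a logarithmic scale. These iterations are analysed as zero-finders, for fixed data.

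The experiments in [16] suggest a different question. *If the number of trial parameters stays fixed while the noise level tends to zero, how fast does the reconstruction converge, and can another method do better?*

To our knowledge this question has not been studied. The closest upper bounds concern combinations of Tikhonov solutions [3, 7]. These attain optimal rates, but the number of solves may grow as the noise level decreases. The closest lower bounds are those of Nemirovsky [13], who counts applications of the operator, and of Blanchard, Hoffmann and Reiß [1], who treat sequential access to a singular value expansion with random noise. Neither applies to Tikhonov solves.

In section 3 we find the exact rate of the $n$th iterate of [16] for the undamped principle. In sections 4 and 5 we determine all families of power rates, under Hölder source conditions of bounded order, that can be attained with $k$ parameters. The attaining algorithm chooses each parameter from the sizes of the earlier discrepancies. The matching lower bound holds for every deterministic method with a bounded number of operator calls, even if it knows the singular values and uses arbitrary right-hand sides.

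Section 6 gives consequences within this class of methods. For $n\le3$, no method matches the rates of $n$ model function steps with fewer than $n$ parameters. For large $n$, the best decreasing method needs about $0.69n$ parameters, while $O(\log n)$ suffice without monotonicity. Moreover, $k$ parameters give the optimal rate for any $2^k-1$ given source exponents, and never for $2^k$.

## 2. Tikhonov regularization with a limited number of parameters

Let $X$ and $Y$ be real, separable, infinite-dimensional Hilbert spaces. For a bounded linear operator $T:X\to Y$ we write $A=T^*T$. For $\nu>0$ and $0<\delta<1$, let $\mathcal P_\nu^\delta$ be the set of problems $(T,f^\dagger,z^\delta)$ with

$$\|T\|\le1,\qquad f^\dagger=A^\nu w,\quad \|w\|\le1,\qquad \|Tf^\dagger\|\ge\tfrac12,\qquad \|z^\delta-Tf^\dagger\|\le\delta. \tag{2.1}$$

The condition on $\|Tf^\dagger\|$ keeps the signal from vanishing with the noise. Only theorem 3.1 needs it. We always write $\sigma=\nu+\frac12$, so that the optimal rate is $\delta^{\nu/\sigma}=\delta^{2\nu/(2\nu+1)}$ (cf [2]).

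The Tikhonov solution is $f(\beta)=(A+\beta)^{-1}T^*z^\delta$. To include $\nu>\frac12$ we also use the iterated solutions

$$f_0(\beta)=0,\qquad (A+\beta)f_{p}(\beta)=T^*z^\delta+\beta f_{p-1}(\beta),$$

so that $f_1=f$. For fixed $p$ put $r_\beta(\lambda)=(\beta/(\lambda+\beta))^p$ and

$$\rho(\beta)=\|Tf_p(\beta)-z^\delta\|,\qquad e_0(\beta)=\|r_\beta(A)f^\dagger\|,\qquad e_1(\beta)=\delta\sqrt{p/\beta}.$$

The functions $\rho$ and $e_0$ are nondecreasing. The following estimates are standard [2].

**Lemma 2.1.** *If $\sigma\le p$, then on $\mathcal P_\nu^\delta$ we have*

$$\|f_p(\beta)-f^\dagger\|\le e_0(\beta)+e_1(\beta),\qquad \rho(\beta)\le\delta+\beta^\sigma,\qquad e_0(\beta)\le\min\{\beta^\nu,(\rho(\beta)+\delta)^{\nu/\sigma}\}.$$

**Proof.** We have $f_p(\beta)=\phi(A)T^*z^\delta$ with $\lambda\phi=1-r_\beta$ and $\lambda\phi^2\le\phi\le p/\beta$. This gives the first estimate. Since $\lambda^sr_\beta(\lambda)\le\beta^s$ for $0\le s\le p$, we obtain the second estimate and $e_0\le\beta^\nu$. Finally, $v=r_\beta(A)w$ satisfies $\|v\|\le1$ and $\|A^\sigma v\|=\|Tr_\beta(A)f^\dagger\|\le\rho+\delta$. The interpolation inequality then bounds $e_0=\|A^\nu v\|$. □

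### Methods with $k$ parameters

A *method* is a deterministic procedure that receives $\delta$ and $z^\delta$ and returns an element of $X$. It accesses $T$ through at most $m$ *calls* of the forms

$$g\mapsto Tg,\qquad g\mapsto T^*g,\qquad g\mapsto(A+\beta)^{-1}g\quad(\beta>0). \tag{2.2}$$

The vectors $g$ and the values $\beta$ may depend on all earlier answers, and all other computations are free. The number $m$ is arbitrary but independent of $\delta$. Some bound on $m$ is necessary, since otherwise the solves could be simulated by an iteration.

We say that the method has *$k$ parameters* if it uses at most $k$ distinct values of $\beta$, where $k\ge1$. It is *decreasing* if each new value is smaller than all earlier ones. It has *$k$ preset parameters* if the values come from a list of length $k$ that depends only on $\delta$.

## 3. The convergence rate of the truncated model function method

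We consider the two-parameter algorithm III of [16] for the undamped Morozov equation $\rho(\beta)=\delta$, with $p=1$. Fix $\beta_0\in(0,1)$ and $\hat\alpha\in[0,\frac12)$, and put

$$\rho_j=\rho(\beta_j),\qquad T_j=\|Tf(\beta_j)\|^2/\|f(\beta_j)\|^2.$$

The model function is $m_j(\beta)=\frac12\|z^\delta\|^2+C_j/(T_j+\beta)$ with a constant $C_j<0$. The function $G_j=m_j-\beta m_j'$ satisfies

$$G_j(\beta)-G_j(0)=-\frac{C_j}{T_j}\Big(\frac{\beta}{T_j+\beta}\Big)^2.$$

The algorithm forms the affine function $\hat G_j$ of $G_j$ with $\hat G_j(0)=\hat\alpha\delta^2$ and $\hat G_j(\beta_j)=\frac12\rho_j^2$, and solves $\hat G_j(\beta_{j+1})=\frac12\delta^2$. Hence, as long as $\rho_j>\delta$,

$$\beta_{j+1}=\frac{\vartheta_j\beta_j}{1+(1-\vartheta_j)\beta_j/T_j},\qquad \vartheta_j=\Big(\frac{(1-2\hat\alpha)\delta^2}{\rho_j^2-2\hat\alpha\delta^2}\Big)^{1/2}. \tag{3.1}$$

It stops when $\rho_j\le\delta$, and then we set $\beta_{j+1}=\beta_j$. The step-size tolerance of [16] is taken to be zero.

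All our lower bounds use operators with singular values $\sqrt{\lambda_i}$, where $(\lambda_i)$ is any fixed sequence with

$$1=\lambda_1\ge\lambda_2\ge\dots>0,\qquad\lambda_i\to0,\qquad\lambda_{i+1}/\lambda_i\to1. \tag{3.2}$$

This includes $\lambda_i=i^{-s}$ for every $s>0$. We write $Tv_i=\sqrt{\lambda_i}\,u_i$ with orthonormal bases $(v_i)$ and $(u_i)$. Positive constants $c$ and $C$, including those implied by $\asymp$, never depend on $\delta$.

**Theorem 3.1.** *Let $n\ge1$ and $0<\nu\le\frac12$. As $\delta\to0$,*

$$\sup_{\mathcal P_\nu^\delta}\|f(\beta_n)-f^\dagger\|\asymp\delta^{\kappa_n(\nu)},\qquad \kappa_n(\nu)=\frac{2\nu}{2\nu+1+(1-2\nu)/n}. \tag{3.3}$$

**Proof.** Put $x=n/(1+(n-1)\sigma)$ and $t=\sigma x\le1$. Then $\kappa_n(\nu)=\nu x$ and $x=1+(n-1)(1-t)$.

By (2.1) and interpolation, $\|TAf^\dagger\|\ge\frac18$. So $\|Tf(\beta)\|\ge\frac1{16}-\delta$ for $\beta\le1$. Also $\rho_j\le\|z^\delta\|\le2$. For small $\delta$ the normal equation gives

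$$\frac{\beta_j}{T_j}=\frac{(z^\delta-Tf(\beta_j),Tf(\beta_j))}{\|Tf(\beta_j)\|^2}\le C.$$

When $\rho_j>\delta$ we have $\sqrt{1-2\hat\alpha}\,\delta/\rho_j\le\vartheta_j\le\delta/\rho_j$. Moreover $\rho_0\ge\beta_0\|z^\delta\|/(1+\beta_0)\ge c$. Thus (3.1) yields

$$\beta_1\asymp\delta,\qquad\beta_{j+1}\le\beta_j,\qquad\beta_{j+1}\asymp\beta_j\min\{1,\delta/\rho_j\}. \tag{3.4}$$

By lemma 2.1, $\beta_{j+1}\ge c\min\{\beta_j,\delta\beta_j^{1-\sigma}\}$. Induction gives $\beta_n\ge c\delta^{1/\sigma}$, so $e_1(\beta_n)\le C\delta^{\nu/\sigma}$. If $\rho_n>2\delta$, then $\rho_j\ge\rho_n$ for $j\le n$, and

$$\rho_n\le2\beta_n^\sigma\le C\big(\delta(\delta/\rho_n)^{n-1}\big)^\sigma.$$

It follows that $\rho_n\le C\delta^t$, which also holds if $\rho_n\le2\delta$. Hence $e_0(\beta_n)\le C\delta^{\nu x}$, and the upper bound is proved.

For the lower bound, choose $i>1$ with $\lambda_i\asymp\delta^x$, and take

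$$f^\dagger=\tfrac12v_1+\tfrac12\lambda_i^\nu v_i,\qquad z^\delta=Tf^\dagger+\delta u_1.$$

For $j\ge1$ we have $\rho_j\le\beta_j+\lambda_i^\sigma\le C\delta^t$. By (3.4), $\beta_n\ge c\delta^{1+(n-1)(1-t)}=c\delta^x$. The error component along $v_i$ therefore has size $\frac12\lambda_i^\nu\beta_n/(\lambda_i+\beta_n)\ge c\delta^{\nu x}$. □

The solve at $\beta_0$ serves only to produce $\beta_1\asymp\delta$. If one starts at $\beta_1=\delta$, the same proof gives (3.3) with $n$ decreasing parameters.

## 4. An algorithm for a given family of rates

A *requirement* is a pair $a=(\nu,\kappa)$ with $\nu>0$ and $0<\kappa\le\nu/\sigma$. A method *meets* it if its worst-case error on $\mathcal P_\nu^\delta$ is $O(\delta^\kappa)$. We want one method that meets a whole set $\mathcal S$ of requirements without being told $\nu$.

With each requirement we associate

$$\sigma_a=\nu+\tfrac12,\qquad x_a=\kappa/\nu,\qquad y_a=2-2\kappa,\qquad t_a=\sigma_ax_a.$$

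Here $t_a\le1$ is the requested fraction of the optimal exponent, and $y_a-x_a=2(1-t_a)$. By lemma 2.1, the a priori choice $\beta=\delta^b$ meets $a$ whenever $x_a\le b\le y_a$.

For a finite nonempty set $B$ of requirements, define

$$\sigma(B)=\max_{a\in B}\sigma_a,\qquad t(B)=\min_{a\in B}t_a,\qquad x(B)=\frac{t(B)}{\sigma(B)},\qquad y(B)=\max_{a\in B}y_a.$$

The interval $[x(B),y(B)]$ grows with $B$ and equals $[x_a,y_a]$ for $B=\{a\}$. In particular,

$$y(B)-x(B)\ge2(1-t(B)). \tag{4.1}$$

We write $B\prec B'$ if $y(B)<x(B')$.

**Definition 4.1.** A set with one element is both an *obstruction* and a *chain* of order $0$. For $h\ge1$:

- an obstruction of order $h$ is a union $B\cup B'$ of two obstructions of order $h-1$ with $B\prec B'$;
- a chain of order $h$ is a union $\{a\}\cup B'$, where $B'$ is a chain of order $h-1$ and $\{a\}\prec B'$.

Thus an obstruction of order $h$ consists of $2^h$ requirements subject to $2^h-1$ inequalities.

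Once several solutions have been computed, we select one by Lepskii's balancing rule [9, 12]. Let $\hat\beta$ be the largest of the computed parameters such that

$$\|f_p(\hat\beta)-f_p(\beta)\|\le4e_1(\beta)\qquad\text{for all computed }\beta<\hat\beta. \tag{4.2}$$

We include the usual argument, because our parameters may be very far apart.

**Lemma 4.1.** *For every computed $\beta$, we have $\|f_p(\hat\beta)-f^\dagger\|\le5(e_0(\beta)+e_1(\beta))$.*

**Proof.** For $\beta\le\hat\beta$ this follows from (4.2). Otherwise let $\beta^+\le\beta$ be the next computed parameter above $\hat\beta$. It violates (4.2) for some $\beta'\le\hat\beta$, so $4e_1(\beta')<2e_0(\beta^+)+2e_1(\beta')$. Hence $e_1(\hat\beta)\le e_1(\beta')<e_0(\beta)$, and the error at $\hat\beta$ is at most $2e_0(\beta)$. □

The algorithm keeps a list $\mathcal S_j$ of the requirements that are still open.

**Algorithm A**

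Given $\mathcal S\ne\emptyset$ and an integer $p\ge\sup_{\mathcal S}\sigma_a$, set $\mathcal S_0=\mathcal S$ and $j=1$.

(1) Let $h$ be the largest order of an obstruction in $\mathcal S_{j-1}$, and put

$$b_j=\inf\{y(B):\ B\subset\mathcal S_{j-1}\text{ is an obstruction of order }h\}.$$

(2) Compute $f_p(\beta_j)$ for $\beta_j=\delta^{b_j}$. If $\rho(\beta_j)\le2\delta$, set

$$\mathcal S_j=\{a\in\mathcal S_{j-1}:\ y_a<b_j\}. \tag{4.3}$$

Otherwise define $\tau_j<1$ by $\rho(\beta_j)=2\delta^{\tau_j}$, and set

$$\mathcal S_j=\{a\in\mathcal S_{j-1}:\ \sigma_ab_j\le\tau_j<t_a\}. \tag{4.4}$$

(3) If $\mathcal S_j=\emptyset$, return $f_p(\hat\beta)$. Otherwise increase $j$ by one and go to (1).

**Algorithm B** is the same, except that step (1) sets $b_j=\inf\{y_a:a\in\mathcal S_{j-1}\}$.

**Theorem 4.1.** *Let $\mathcal S$ be a nonempty set of requirements with $\sup_{\mathcal S}\sigma_a\le p$. All of them are met by*

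(i) *a method with $k$ parameters, if $\mathcal S$ contains no obstruction of order $k$;*

(ii) *a decreasing method with $k$ parameters, if $\mathcal S$ contains no chain of order $k$;*

(iii) *a method with $k$ preset parameters, if no $k+1$ of the intervals $[x_a,y_a]$, $a\in\mathcal S$, are pairwise disjoint.*

*In each case the error on $\mathcal P_\nu^\delta$ is at most $5(3+\sqrt p)\delta^\kappa$ for all $(\nu,\kappa)\in\mathcal S$ and $0<\delta<1$. If $\nu\le\frac12$ throughout $\mathcal S$, the method needs at most $k$ solves and returns an ordinary Tikhonov solution.*

**Proof.** (i) We first show that $\mathcal S_j$ in algorithm A contains no obstruction of order $h$. In case (4.3), every finite $B'\subset\mathcal S_j$ has $y(B')<b_j$, so the claim follows from the definition of $b_j$. In case (4.4), every finite $B'\subset\mathcal S_j$ satisfies

$$x(B')>\tau_j/\sigma(B')\ge b_j. \tag{4.5}$$

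If $B'$ were an obstruction of order $h$, the definition of $b_j$ would give another one, $B\subset\mathcal S_{j-1}$, with $B\prec B'$. This contradicts the maximality of $h$. So $h$ decreases at each step. Initially $h\le k-1$, and the algorithm stops after at most $k$ steps.

Now let $a=(\nu,\kappa)\in\mathcal S$, let the problem lie in $\mathcal P_\nu^\delta$, and let $j$ be the step at which $a$ is removed. We claim that

$$e_0(\beta_j)\le3\delta^\kappa,\qquad b_j\le y_a. \tag{4.6}$$

In case (4.3), the second inequality is the reason for the removal, and lemma 2.1 gives $e_0(\beta_j)\le(3\delta)^{\nu/\sigma}\le3\delta^\kappa$.

In case (4.4), lemma 2.1 gives $2\delta^{\tau_j}\le\delta+\delta^{\sigma b_j}$, so $\sigma b_j\le\tau_j$. The removal therefore means that $\tau_j\ge t_a$. Hence $e_0(\beta_j)\le(3\delta^{t_a})^{\nu/\sigma}\le3\delta^\kappa$. Also $b_j<1/\sigma\le y_a$.

This proves (4.6). Since $b_j\le y_a$ implies $e_1(\beta_j)\le\sqrt p\,\delta^\kappa$, lemma 4.1 gives the error bound.

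(ii) In algorithm B, case (4.3) empties the list. In case (4.4), by (4.5), every chain $B'\subset\mathcal S_j$ can be extended by some $a\in\mathcal S_{j-1}$ with $y_a<x(B')$. So the largest order of a chain decreases at each step, and there are at most $k$ steps. The $b_j$ are nondecreasing because the lists shrink. The proof of (4.6) is unchanged.

(iii) Take $b_1=\inf y_a$, discard the intervals that contain $b_1$, and repeat. The remaining intervals have $x_a>b_1$, so any finite disjoint family of them can be extended on the left by an interval of the previous list. Thus the largest size of a disjoint family decreases at each step, and every interval contains one of at most $k$ points $b_j$. Lemmas 2.1 and 4.1 with $\beta_j=\delta^{b_j}$ complete the proof. □

## 5. Optimality of the algorithm

We now show that the three conditions of theorem 4.1 are necessary. As in [13, 14], we construct the operator while the method is running, rotating it so that earlier answers remain valid. The additional step is to insert new components into the data without changing these answers. Their admissible size is governed by the intervals $[x(B),y(B)]$.

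Fix a sequence (3.2) and an integer $m$, and put $d=2m$. For small $r>0$, divide $[r,2r]$ into $2d+2$ equal parts. Each part contains some $\lambda_i$. So we can fix a set $K(r)$ of $d+1$ indices for which the $\lambda_i$ lie in $[r,2r]$ and are at least $r/(2d+2)$ apart. We write

$$|\psi|_r=\max_{i\in K(r)}|\psi(\lambda_i)|.$$

In the next two lemmas, $R$ is small, $0<2r<R$, and $Q$ is a real polynomial of degree at most $d$ with no zeros in the annulus $r/4\le|\zeta|\le8R$. The constants depend only on $d$.

**Lemma 5.1.** *If $\psi=P/Q$ with $\deg P\le d$, then*

$$|\psi(\lambda)|\le C\Big(|\psi|_R+\frac r\lambda|\psi|_r\Big)\qquad(r\le\lambda\le2R), \tag{5.1}$$

$$|\psi-1|_R+|\psi|_r\ge c. \tag{5.2}$$

**Proof.** On each of the annuli $R\le|\zeta|\le4R$ and $r/2\le|\zeta|\le2r$, the modulus of a linear factor of $Q$ varies by a factor of at most $12$. Lagrange interpolation of $P$ therefore gives

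$$\max_{|\zeta|=4R}|\psi(\zeta)|\le C|\psi|_R,\qquad\max_{|\zeta|=r/2}|\psi(\zeta)|\le C|\psi|_r.$$

Cauchy's formula on the annulus between these circles yields (5.1). The mean values of $\psi$ on the two circles are equal, say to $M$. The same bounds, applied to $\psi-1$ and $\psi$, give $|M-1|\le C|\psi-1|_R$ and $|M|\le C|\psi|_r$. This proves (5.2). □

**Lemma 5.2.** *Let $r\le R'\le R$. There are real numbers $c_i$, with $|c_i|\le C$ on $K(R)$ and $|c_i|\le Cr/R'$ on $K(r)$, such that*

$$\sum_{i\in K(R')}\psi(\lambda_i)=\sum_{i\in K(R)\cup K(r)}c_i\psi(\lambda_i)\qquad\text{for all }\psi=P/Q,\ \deg P\le d.$$

**Proof.** By (5.1), the left-hand side is a linear functional of the vector $(\psi(\lambda_i))_{i\in K(R)\cup K(r)}$, bounded by $C(|\psi|_R+(r/R')|\psi|_r)$. Extend it to all vectors by the Hahn–Banach theorem. □

Fix $z^\delta$. We say that $T$ *has weights* $\mu=(\mu_i)$ if $Tv_i=\sqrt{\lambda_i}\,u_i$ for orthonormal bases with $(z^\delta,u_i)=\sqrt{\mu_i}$. All weights will be nonnegative and finitely supported.

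Let $0\le l\le m$, let $\omega$ be a polynomial of degree at most $l$ whose zeros are negative, and let $D$ be a finite set of indices on which $\mu$ vanishes. Define

$$\begin{gathered}\Phi=\{P/\omega:\deg P<l\},\\ V=\{\phi(A)T^*z^\delta:\phi\in\Phi\}+\operatorname{span}\{v_i:i\in D\},\qquad W=\mathbb Rz^\delta+TV.\end{gathered} \tag{5.3}$$

**Lemma 5.3.** *Suppose that the weights $\mu'$ vanish on $D$ and satisfy*

$$\sum_i\psi(\lambda_i)\mu_i'=\sum_i\psi(\lambda_i)\mu_i\qquad\text{for all }\psi=P/\omega^2,\ \deg P\le d. \tag{5.4}$$

*Then $T$ can be replaced by an operator with weights $\mu'$ without changing any of the vectors*

$$\phi(A)T^*z^\delta,\quad T\phi(A)T^*z^\delta\quad(\phi\in\Phi),\qquad v_i,\quad u_i\quad(i\in D). \tag{5.5}$$

*In addition, for one index $i_0\notin D$ with $\mu'_{i_0}=0$, we may prescribe either the new $v_{i_0}$ as any unit vector in $V^\perp$, or the new $u_{i_0}$ as any unit vector in $W^\perp$.*

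**Proof.** On $\ell^2$, consider the operator $\Sigma=\operatorname{diag}(\sqrt{\lambda_i})$ with data $\xi=(\sqrt{\mu_i'})$. The inner products among $z^\delta$ and the first two families in (5.5) are sums $\sum\psi(\lambda_i)\mu_i$, where $\psi$ is $1$, $\lambda\phi$, $\lambda\phi\tilde\phi$ or $\lambda^2\phi\tilde\phi$ with $\phi,\tilde\phi\in\Phi$. By (5.4), they equal the corresponding inner products for $(\Sigma,\xi)$. In both problems the singular vectors with indices in $D$ are orthogonal to these vectors.

Matching corresponding vectors thus defines isometries from two finite-dimensional subspaces of $\ell^2$ onto $V$ and $W$. The $i_0$th coordinate vector is orthogonal to both subspaces, so its image can be prescribed as stated. Extend the isometries to unitary maps $U_X:\ell^2\to X$ and $U_Y:\ell^2\to Y$. The new operator is $U_Y\Sigma U_X^*$. □

**Theorem 5.1.** *Each of the three conditions in theorem 4.1 is also necessary for the existence of a method of the respective kind. This remains true if the singular values of $T$ are restricted to any one sequence given by (3.2), and if $\|z^\delta-Tf^\dagger\|=\delta$ exactly.*

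**Proof.** We begin with (i). Let $B_0\subset\mathcal S$ be an obstruction of order $k$, and consider a method with $k$ parameters and at most $m$ calls. The inequalities defining $B_0$ are strict, so they persist when each $\kappa$ is decreased slightly. We make this change and keep the notation. Now $t_a<1$ on $B_0$.

It suffices to find, for every small $\delta$, some $(\nu,\kappa)\in B_0$ and a problem in $\mathcal P_\nu^\delta$ with error at least $c\delta^\kappa$. Since $B_0$ is finite, one of the original requirements then fails.

*Step 1. The tree.* Definition 4.1 arranges subsets of $B_0$ in a binary tree of depth $k$, with singletons as leaves. For each node $B$ put

$$R_B=\delta^{x(B)},\qquad r_B=\delta^{y(B)},\qquad\Omega_B=[r_B/4,\,8R_B].$$

For small $\delta$, (4.1) gives $2r_B<R_B$, and the intervals $\Omega$ of the two children of $B$ are disjoint subsets of $\Omega_B$.

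Let $K$ be the union of all the sets $K(R_B)$ and $K(r_B)$. Its size is bounded independently of $\delta$, and $1\notin K$. Fix $\eta_0>0$, independent of $\delta$, with $2^k\eta_0|K|\le\frac12$. For $0<\lambda\le1$ define

$$\Lambda_B(\lambda)=\begin{cases}\lambda^{2\sigma(B)},&\lambda\ge R_B,\\ \delta^2,&\lambda<R_B.\end{cases}$$

Since $R_B^{2\sigma(B)}=\delta^{2t(B)}$, we have $\Lambda_B\ge\delta^2$. Also $\Lambda_{B'}\ge\Lambda_B$ for each child $B'$ of $B$.

We shall descend the tree while the method runs. At a node $B$ of depth $j$, no parameter used so far will lie in $\Omega_B$. The weights will satisfy $\mu_1=\frac14$, $\mu_i=0$ outside $K\cup\{1\}$, and

$$\eta_j\delta^2\le\mu_i\le2^j\eta_0\Lambda_B(\lambda_i)\quad(i\in K),\qquad\mu_i\ge\eta_j\delta^{2t(B)}\quad(i\in K(R_B)), \tag{5.6}$$

with $\eta_j>0$ independent of $\delta$. At the root we take $\mu_i=\eta_0\Lambda_{B_0}(\lambda_i)$ on $K$, and any $T$ and $z^\delta$ with these weights. The vector $z^\delta$ is never changed.

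*Step 2. Passing to a child.* Let $\omega(\lambda)$ be the product of the factors $\lambda+\beta$ over all solves answered so far, and let $B'$ be either child of $B$. Apply lemma 5.2 with $Q=\omega^2$, $r=r_B$, $R=R_B$ and $R'=R_{B'}$. Put $\varepsilon=\eta_{j+1}\delta^{2t(B')}$. Define $\mu'$ by subtracting $\varepsilon c_i$ from $\mu_i$ on $K(R_B)\cup K(r_B)$ and then adding $\varepsilon$ on $K(R_{B'})$. Then (5.4) holds.

On $K(R_B)$ we have $|\varepsilon c_i|\le C\eta_{j+1}\delta^{2t(B)}$, because $t(B')\ge t(B)$. On $K(r_B)$ we have

$$|\varepsilon c_i|\le C\eta_{j+1}\delta^{2t(B')+y(B)-x(B')}\le C\eta_{j+1}\delta^2,$$

by $y(B)\ge y(B')$ and (4.1). Taking $C\ge1$ and $\eta_{j+1}=\eta_j/(2C)$, we obtain $|\varepsilon c_i|\le\mu_i/2$ in both cases. Hence, on $K$,

$$\tfrac12\mu_i\le\mu_i'\le\tfrac32\mu_i+\tfrac12\eta_0\Lambda_{B'}(\lambda_i),$$

and $\mu_i'\ge\varepsilon$ on $K(R_{B'})$. So $\mu'$ satisfies (5.6) for $B'$ and $j+1$.

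*Step 3. Answering the calls.* After $l$ calls we use the spaces (5.3), with $\omega$ as in step 2. Initially $D=\emptyset$. Before answering the next call we make two adjustments.

First, if the call uses a new parameter $\beta$, we choose a child $B'$ with $\beta\notin\Omega_{B'}$. We pass to it by step 2, and change $T$ by lemma 5.3.

Second, suppose that the input $g$ does not lie in $V$, or in $W$ for a call of $T^*$. We apply lemma 5.3 with unchanged weights to make the normalized orthogonal component of $g$ a singular vector with an index $i_0\notin K\cup D\cup\{1\}$. Then we add $i_0$ to $D$.

The input now lies in $V$ or $W$, and we answer with the current $T$. The input is a linear combination of $z^\delta$ and the vectors (5.5). The answer is such a combination for the spaces after $l+1$ calls, since the new class $\Phi$ contains the old one and whichever of the functions $1$, $\lambda\phi$ and $\phi/(\lambda+\beta)$ the call produces. The second combination is determined by the first and by the $\lambda_i$ alone. Later applications of lemma 5.3 preserve both combinations, so every answer remains correct for all later operators.

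*Step 4. The error.* When the method has finished, we descend further if necessary, and reach a leaf $a=(\nu,\kappa)$. Write $R=\delta^{x_a}$ and $r=\delta^{y_a}$, and put

$$f^\dagger=\sum_{\lambda_i\ge R}\sqrt{\mu_i/\lambda_i}\,v_i+\varepsilon_0v_1,\qquad \varepsilon_0=\Big(\delta^2-\sum_{\lambda_i<R}\mu_i\Big)^{1/2}.$$

By (5.6) the last sum is at most $\delta^2/2$. We have $\|z^\delta-Tf^\dagger\|=\delta$ and $\|Tf^\dagger\|\ge\frac12$. Moreover $f^\dagger=A^\nu w$ with $\|w\|^2\le(\frac12+\delta)^2+\frac12\le1$. So the problem lies in $\mathcal P_\nu^\delta$.

An element $v\in V$ has components $\psi(\lambda_i)\sqrt{\mu_i/\lambda_i}$ for $i\in K$, where $\psi=\lambda\phi$ and $\phi\in\Phi$. No parameter lies in $\Omega_{\{a\}}$, so (5.2) applies. Using (5.6) and $t_a-x_a/2=1-y_a/2=\kappa$, we obtain

$$\|v-f^\dagger\|\ge c\big(\delta^{t_a-x_a/2}|\psi-1|_R+\delta^{1-y_a/2}|\psi|_r\big)\ge c\delta^\kappa.$$

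Let $H$ be the reflection that equals $I$ on $V$ and $-I$ on $V^\perp$. The problem $(TH,Hf^\dagger,z^\delta)$ also lies in $\mathcal P_\nu^\delta$, with the same singular values and noise norm. All inputs and answers in $X$ lie in $V$, so $TH$ gives the same answers as $T$. The method returns the same element for both problems. Since $\|f^\dagger-Hf^\dagger\|=2\operatorname{dist}(f^\dagger,V)$, one of the two errors is at least $c\delta^\kappa$. This proves (i).

For (ii), use the tree of a chain, in which each inner node has children $\{a\}\prec B'$. If a new parameter lies outside $\Omega_{B'}$, pass to $B'$. Otherwise pass to the leaf $\{a\}$ and stay there. The interval $\Omega_{\{a\}}$ lies above $\Omega_{B'}$, so no later parameter of a decreasing method can enter it. The rest of the proof is unchanged.

For (iii), take $k+1$ requirements with disjoint intervals and decrease their exponents as before. For small $\delta$ their intervals $\Omega_{\{a\}}$ are disjoint, so one of them contains no preset parameter. Apply the proof to the tree consisting of this leaf alone, without any descent. □

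## 6. Examples

We evaluate the criteria for two families of rates. Throughout, methods are those of section 2.

**Example 1.** We ask how many parameters are needed to match $n$ model function steps. Formula (3.3) defines $\kappa_n$ for all real $n\ge1$.

**Corollary 6.1.** *Consider the requirements $(\nu,\kappa_n(\nu))$, $0<\nu\le\frac12$.*

(i) *The least number of parameters with which a method meets them all is the first index $k$ with $q_k\le0$, where*

$$q_0=1,\qquad q_{j+1}=q_j\,\frac{nq_j-1}{n+1}.$$

*For $n\ge2$ this index is at most $\lceil\log_2(n\ln n)\rceil+1$.*

(ii) *For decreasing methods the least number is $\lceil\ln2/\ln(1+1/n)\rceil$.*

(iii) *For $n>1$, no finite number of preset parameters suffices.*

**Proof.** Label the requirements by $s=1-t_a\in[0,1/(n+1))$. Then

$$x_a=1+(n-1)s,\qquad y_a=1+(n+1)s,\qquad\sigma_a=\frac{1-s}{1+(n-1)s}. \tag{6.1}$$

For $n>1$, a geometric sequence of labels with ratio below $(n-1)/(n+1)$ gives infinitely many disjoint intervals. This proves (iii).

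Let $s_-(B)$ and $s_+(B)$ be the smallest and largest labels in $B$. Then $y(B)=1+(n+1)s_+$, and

$$x(B)=1+(n-1)s_--(s_+-s_-)\frac{1+(n-1)s_-}{1-s_-}\le1+ns_--s_+,$$

where the two sides of the inequality differ by $O(s_+^2)$. So $B\prec B'$ implies

$$(n+1)s_+(B)<ns_-(B')-s_+(B'). \tag{6.2}$$

Conversely, finitely many relations (6.2) imply the corresponding relations $\prec$ once all labels are multiplied by a small constant. In deciding whether chains or obstructions exist, we may therefore replace $\prec$ by (6.2) and allow all labels $s\ge0$.

A chain of order $k$ is then a sequence $0\le s_0<\dots<s_k$ with

$$(n+1)(s_j+s_k)<n(s_{j+1}+s_k)\qquad(0\le j<k).$$

These inequalities imply $(1+1/n)^k<2$. Conversely, under this condition $s_j=2^{j/k}-1$ satisfies them. This proves (ii).

For (i), suppose that obstructions of order $j$ exist, and that $q_j>0$ is the supremum of $s_-/s_+$ over those with $s_+>0$. This holds for $j=0$. If two obstructions of order $j$ satisfy (6.2), then

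$$0\le\frac{s_+(B)}{s_+(B')}<\frac{nq_j-1}{n+1}.$$

Hence $q_{j+1}>0$, and their union has $s_-/s_+\le q_{j+1}$. Conversely, if $q_{j+1}>0$, two suitably scaled copies of a nearly extremal obstruction satisfy (6.2), and the ratio for their union is arbitrarily close to $q_{j+1}$. By induction, an obstruction of order $k$ exists exactly when $q_0,\dots,q_k$ are positive.

Finally, $q_1\le e^{-2/n}$, and $q_{j+1}\le q_j^2$ while $q_j>0$. So if $q_0,\dots,q_j$ are positive, $j\ge1$ and $2^j\ge n\ln n$, then $q_j\le1/n$ and $q_{j+1}\le0$. □

Table 1 lists some values. The model function method, started at $\beta_1=\delta$, uses $n$ parameters. For $n\le3$, which covers the iterates singled out in [16], this number cannot be reduced. Among decreasing methods the possible saving tends to the factor $\ln2$. Part (iii) shows that using the size of the discrepancy is a real advantage: no search of a preset grid of bounded size reproduces even the rates of the second iterate.

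**Table 1.** The least number of parameters that gives the rates of the $n$th model function iterate.

| $n$ | 1 | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|---|
| Arbitrary | 1 | 2 | 3 | 3 | 4 | 5 | 9 |
| Decreasing | 1 | 2 | 3 | 4 | 4 | 8 | 70 |
| Preset | 1 | ∞ | ∞ | ∞ | ∞ | ∞ | ∞ |

By corollary 6.1(i), the largest real $n$ attainable with two parameters is $1+\sqrt2$. It is attained by

$$\beta_1=\delta,\qquad\beta_2=\delta\,\big(\min\{1,2\delta/\rho(\beta_1)\}\big)^{\sqrt2},$$

followed by (4.2). Indeed, (4.6) covers the requirements removed at $\beta_1$. If any remain, write $\rho(\beta_1)=2\delta^{1-u}$ with $u>0$. By (4.4) and (6.1) their labels satisfy $u/n\le s<u$. Since $n-1=(n+1)/n=\sqrt2$, all their intervals contain $1+\sqrt2\,u$, which is the exponent of $\beta_2$.

**Example 2.** We now ask for the same fraction of the optimal exponent for every $\nu$.

**Corollary 6.2.** *Let $N=2^k-1$ for arbitrary methods with $k$ parameters, and $N=k$ for decreasing methods or preset parameters.*

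(i) *The optimal rate $O(\delta^{2\nu/(2\nu+1)})$ can be attained simultaneously for any $N$ given values of $\nu>0$, and never for $N+1$ values.*

(ii) *Let $0<\bar\nu<\infty$ and $0<t\le1$. The rates $O(\delta^{2\nu t/(2\nu+1)})$ can be attained simultaneously for all $0<\nu\le\bar\nu$ if and only if*

$$t\le\frac{N}{N+2\bar\nu/(2\bar\nu+1)}.$$

**Proof.** Here $t_a=t$ for all requirements, with $t=1$ in (i). So $[x(B),y(B)]$ is the convex hull of the intervals

$$[x_a,y_a]=[\,t/\sigma_a,\ t/\sigma_a+2(1-t)\,],\qquad a\in B.$$

Obstructions and chains of order $k$ are then exactly the families of $2^k$ and $k+1$ disjoint intervals, respectively. For $t=1$ the intervals are distinct points, which proves (i). In (ii), their left endpoints fill an interval of length $4t\bar\nu/(2\bar\nu+1)$. There are $N+1$ disjoint intervals exactly when this length exceeds $2N(1-t)$. □

On the range $0<\nu\le\frac12$, the model function method with $k$ parameters guarantees the fraction $1-1/(k+1)$ of the optimal exponent, by (3.3). The best decreasing method guarantees $1-1/(2k+1)$, and the best method of all guarantees $1-1/(2^{k+1}-1)$. As $\bar\nu\to\infty$, the best fraction tends to $1-2^{-k}$.
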